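\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\vecop}{\operatorname{vec}}
\begin{document}

\title{Asymptotic distribution and optimal rate of a cross-spectrum estimator based on uniformly spaced samples and a few off-grid samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
To estimate a general non-bandlimited spectrum from one uniform grid, one has to let the sampling rate grow, and this shortens the record. Srivastava and Sengupta proved that the smoothed periodogram of $n$ such samples is asymptotically normal at scales slower than $n^{pq/(p+q+2pq)}$, where $q$ measures the smoothness of the spectrum and $p$ its decay. We show that a correction computed from $o(n)$ further samples, taken off the grid, gives the same normal limit at every scale slower than $n^{q/(2q+1)}$. No further assumption on the process is needed. For every budget of $n^\gamma$ off-grid samples we find the best exponent of the scale, with a matching lower bound over all sampling rates, placements of the extra samples and estimators. This exponent is piecewise linear in $\gamma$, with up to three pieces. Gaussian processes admit a better exponent for some budgets if and only if $pq>p+q$. For them we find the minimax risk up to a constant factor at every budget.

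{\it Keywords:} Cross-spectrum, aliasing, shrinking asymptotics, sampling design, multilevel estimator, minimax rate.

\section{Introduction}
Uniform sampling of a continuous time stationary process folds the high frequency part of its spectrum onto the low frequency part. Srivastava and Sengupta (2010a) showed that the smoothed periodogram is nevertheless consistent if the sampling rate grows with the sample size $n$. Srivastava and Sengupta (2010b), cited below as SS, proved joint asymptotic normality of the estimated spectra and cross-spectra. Their Theorems~6 and~7 permit the scales $o(n^{pq/(p+q+2pq)})$. The restriction arises because the sampling rate must be high enough to make the aliasing bias negligible.

Kartsioukas et al.\ (2023) extended this type of asymptotics to function-valued fields. They obtained minimax results for gridded data and a central limit theorem for Gaussian fields. Their bias bound also has a discretization term, which is controlled by refining the mesh. The aliasing error at a fixed rate, and its effect on parametric fits, are studied by Agbeyegbe (2026).

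The classical alternative is to give up the grid. Under Poisson sampling, the estimator of Masry (1978) has error of order $n^{-q/(2q+1)}$ for integer $q$, and Lii and Masry (1994) proved asymptotic normality under random sampling. All the samples are then irregular, and the variance is inflated by a term involving the total power of the process. See Geoga and Beckman (2025) for a recent method for irregular data. For bandlimited signals there are also deterministic sub-Nyquist schemes, such as that of Vaidyanathan and Pal (2011).

In this paper we keep the grid and ask how many off-grid samples are needed to remove the restriction in the theorem of SS. With sampling rate $\rho_n$ and bandwidth $b_n$, the answer is, up to a factor $n^{\epsilon}$,
$$n\rho_n^{-2p}+nb_n\rho_n^{-p}.$$
The second term is absent for Gaussian processes. It is the price of high frequency power that arrives in rare bursts. To our knowledge, the trade-off between the number of off-grid samples and the rate has not been determined in the literature.

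Let ${\bf X}=(X_1,\ldots,X_r)$ be a real, zero mean, mean square continuous stationary process, taken in a jointly measurable version. Write
$$C_{ab}(t)=E[X_a(s+t)X_b(s)],\qquad \phi_{ab}(\lambda)=\frac1{2\pi}\int C_{ab}(t)e^{-i\lambda t}dt.$$
We put $\rho=\rho_n$, and denote the length of the record by $T=n/\rho$ and the width of the lag window by $M=1/(\rho b_n)$. Thus $nb_n=T/M$. For $|\lambda|\le\pi\rho$, the estimator of SS is
\begin{equation}\label{est}
\widehat\phi_{ab}(\lambda)=\frac1{2\pi n\rho}\sum_{j,k=1}^nK(b_n(j-k))X_a(j/\rho)X_b(k/\rho)e^{-i\lambda(j-k)/\rho}.
\end{equation}
Its aliasing bias is
$$A_{ab}(\lambda)=\sum_{l\ne0}\phi_{ab}(\lambda+2\pi l\rho).$$
We study the corrected estimator
\begin{equation}\label{cor}
\widetilde\phi_{ab}(\lambda)=\widehat\phi_{ab}(\lambda)-\widehat A_{ab}(\lambda),
\end{equation}
where $\widehat A_{ab}(\lambda)$ uses the values of ${\bf X}$ on the grid and at no more than $m\le n$ further times.

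Section~2 constructs the correction and bounds its error. Section~3 gives the limit theorem. Section~4 determines the optimal rate for each $m$, and Section~5 works out two examples. The proofs are in the appendix.

\section{Consistency}
The following conditions are assumed for all component indices, with a constant $B$.

\medskip{\sc Assumption 1.} For some $q>0$, \ $\int\sup_{|s|\ge|t|}(1+|s|)^q|C_{ab}(s)|\,dt\le B$.

\medskip{\sc Assumption 2.} For some $p>1$ and all $\omega$, \ $|\phi_{ab}(\omega)|\le B(1+|\omega|)^{-p}$.

\medskip{\sc Assumption 3.} The process is strictly stationary and has moments of all orders. For each $j\ge3$ there is a continuous, even, integrable function $g_j$, non-increasing on $[0,\infty)$, such that
$$|\cum(X_{a_1}(t_1),\ldots,X_{a_{j-1}}(t_{j-1}),X_{a_j}(0))|\le g_j(t_1)\cdots g_j(t_{j-1}).$$

{\sc Assumption 4.} The kernel $K$ is continuous and even, and $1-K(x)=O(|x|^q)$ as $x\to0$. Further, $|K|$ has an even integrable majorant that is decreasing on $[0,\infty)$.

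\medskip
Assumptions~1--3 are implied by Assumptions 1A, 1B and 5A of SS. Assumption~4 corresponds to their Assumptions 2 and 2A. In this section we fix $a$, $b$ and $\lambda$, drop them from the notation where possible, and suppose that
\begin{equation}\label{range}
\rho\ge1+|\lambda|,\qquad 1\le M\le T/8.
\end{equation}
The letter $c$ denotes constants that do not depend on $n,m,\rho,M$, and that depend on the process only through $p,q,B$ and the $g_j$.

The first result is a uniform version of the bias and variance calculations of SS.

\medskip{\sc Theorem 1.} {\em Under Assumptions 1--4 and (\ref{range}),
$$|E\widehat\phi-\phi-A|\le c(M^{-q}+T^{-1}),\qquad E|\widehat\phi-E\widehat\phi|^2\le cM/T,\qquad |A|\le c\rho^{-p}.$$}

We estimate $A$ from the errors made in interpolating the grid. Fix an even $C^\infty$ function $G$ with $0\le G\le1$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Put
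$$\zeta(t)=\frac1{2\pi}\int G(x)e^{ixt}dx,\qquad R_a^\circ(t)=X_a(t)-\sum_{j=1}^n\zeta(\rho t-j)X_a(j/\rho).$$
Fix real $C^\infty$ functions $w_1,w_2$ as follows: $w_1$ is supported in $[-1,1]$ and equals 1 on $[-\frac12,\frac12]$, while $w_2$ is supported in $[-\frac14,\frac14]$ and has integral 1.

A {\it block of size $k$} consists of the times $U+V_1,\ldots,U+V_k$. Here $U$ is uniform on $[T/4,\,T/4+\lfloor n/2\rfloor/\rho]$ and the $V_j$ are uniform on $[-M,M]$. These variables are independent of one another and of ${\bf X}$. From a block we compute
\begin{align*}
Y_1^{(k)}&=\frac1k\sqrt{\frac{2M}\pi}\sum_{j=1}^kw_1(V_j/M)e^{-i\lambda V_j}R_a^\circ(U+V_j),\\
Y_2^{(k)}&=\frac1k\sqrt{\frac{2M}\pi}\sum_{j=1}^kw_2(V_j/M)e^{i\lambda V_j}R_b^\circ(U+V_j).
\end{align*}

{\it The simple correction.} Let $k=\lceil M\rho\rceil$, and take $\lfloor m/(2k)\rfloor$ independent blocks of size $2k$. In each block, compute $Y_1^{(k)}$ from the first $k$ times and $Y_2^{(k)}$ from the other $k$. Let $\widehat A^{\rm S}$ be the average over the blocks of the product of these two numbers. If $m<2k$, put $\widehat A^{\rm S}=0$.

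\medskip
{\it The multilevel correction.} Fix $\epsilon\in(0,1)$. For $l\ge0$ put
$$v=M\rho^{1-p},\qquad k_l=2^l\lceil M\rceil,\qquad \tau_l=n^{\epsilon/3}\sqrt{(1+v)/k_l}.$$
Let $H_l(y)=y1_{\{|y|>2\tau_l\}}$. From the first $k_l$ times of a block, compute
$$P_l=H_l\big(Y_1^{(k_l)}\big)H_l\big(Y_2^{(k_l)}\big),$$
and set $P_{-1}=0$. Let $\ell$ be the largest integer with $(\ell+1)k_\ell\le m$. For each $l=0,\ldots,\ell$, take $2^{\ell-l}$ blocks of size $k_l$, all blocks being independent, and average $P_l-P_{l-1}$ over them. Let $\widehat A^{\rm ML}$ be the sum of these $\ell+1$ averages. It uses $(\ell+1)k_\ell$ off-grid times. If $m<k_0$, put $\widehat A^{\rm ML}=0$.

\medskip
The telescoping sum is the multilevel Monte Carlo device of Heinrich (2001) and Giles (2008), and $H_l$ is the hard threshold of Donoho and Johnstone (1994). Here many small blocks look for rare large values, and a few large blocks resolve the common small ones. For both corrections, the sampling times are chosen in advance and do not depend on $a$, $b$ or $\lambda$.

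Define
$$m_1=n\rho^{-2p},\qquad m_2=nb_n\rho^{-p},\qquad {\cal E}=M^{-2q}+\frac MT\Big(\rho^{-p}+\frac1M\Big).$$

{\sc Theorem 2.} {\em Let Assumptions 1--3 and (\ref{range}) hold, and let $1\le m\le n$ and $\epsilon\in(0,1)$.

(a) The multilevel correction satisfies
$$E|\widehat A^{\rm ML}-A|^2\le c\Big\{{\cal E}+\frac MT\cdot\frac{n^\epsilon(m_1+m_2)}m\Big\}.$$

(b) If ${\bf X}$ is Gaussian, or if $\rho^p\le M^{1-\epsilon}$, then
$$E|\widehat A^{\rm S}-A|^2\le c\Big\{{\cal E}+\frac MT\cdot\frac{m_1}m\Big\}.$$}

Theorems~1 and~2 together bound the mean squared error of (\ref{cor}).

\section{Asymptotic Normality}
{\sc Assumption 5.} As $n\to\infty$, we have $\rho_n\to\infty$, $nb_n\to\infty$ and $\sqrt{nb_n}(\rho_nb_n)^q\to0$.

\medskip
This implies $M\to\infty$. Fix frequencies $\lambda_1,\ldots,\lambda_J$ and pairs of indices $(a_1,a_1'),\ldots,(a_J,a_J')$. Let $\vecop\phi\in\mathbb R^{2J}$ list the real and imaginary parts of the $\phi_{a_ja_j'}(\lambda_j)$, and use the same notation for estimators. Theorem~4 of SS shows that, under Assumptions 1, 3, 4 and 5,
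\begin{equation}\label{SS}
\sqrt{nb_n}\,(\vecop\widehat\phi-E\vecop\widehat\phi)\stackrel D\to N_{2J}(0,\Sigma).
\end{equation}
The matrix $\Sigma$ is the limiting covariance matrix computed in their Theorem~2. It is a continuous function of $\int K^2$ and of the spectral matrices at the $\lambda_j$. For example, the variance corresponding to $\phi_{aa}(\lambda)$ is $(1+1_{\{\lambda=0\}})\phi_{aa}^2(\lambda)\int K^2$.

To centre (\ref{SS}) at the true value, Theorem~6 of SS requires in addition that
\begin{equation}\label{old}
\sqrt{nb_n}\,\rho_n^{-p}\to0.
\end{equation}
Our main result does not need this condition.

\medskip{\sc Theorem 3.} {\em Let Assumptions 1--5 hold, and let $m=m_n\le n$. Suppose that one of the following holds for some $\epsilon\in(0,1)$.

(a) $\widehat A=\widehat A^{\rm ML}$ and $n^\epsilon(n\rho_n^{-2p}+nb_n\rho_n^{-p})=o(m_n)$.

(b) $\widehat A=\widehat A^{\rm S}$ and $n\rho_n^{-2p}=o(m_n)$, and either ${\bf X}$ is Gaussian or $\rho^p\le M^{1-\epsilon}$.

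Then, with the matrix $\Sigma$ of (\ref{SS}),
$$\sqrt{nb_n}\,(\vecop\widetilde\phi-\vecop\phi)\stackrel D\to N_{2J}(0,\Sigma).$$}

The correction adds nothing to the limiting variance. Hence the confidence intervals of SS remain valid with $\widetilde\phi$ in place of $\widehat\phi$.

For example, take $M=n^{1/(2q+1)}$ and $m=\lceil n/\rho\rceil=o(n)$, with any $\rho\to\infty$ such that $T/M\to\infty$. Assumption~5 holds, and the scale is
$$\sqrt{nb_n}=n^{q/(2q+1)}/\sqrt\rho.$$
Part (b) applies along those $n$ for which $\rho^p\le\sqrt M$. Part (a), with small $\epsilon$, applies along the others, because $(m_1+m_2)/m\le2\rho^{1-p}$. Thus every divergent scale that is $o(n^{q/(2q+1)})$ is attained with $o(n)$ off-grid samples, whatever the value of $p$.

\section{Optimal rate of convergence}
We now show that neither term in condition (a) of Theorem~3 can be dispensed with. It suffices to consider $r=1$, since a spectrum is the cross-spectrum of two identical components.

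Fix $p,q,B,\lambda$ and functions $g_j(t)\ge e^{-|t|}$. Let ${\cal P}$ be the class of scalar processes satisfying Assumptions 1--3, and let ${\cal G}$ consist of its Gaussian members. An {\it $(n,m)$-design} consists of a grid $\{j/\rho:1\le j\le n\}$, with any $\rho>0$, and of at most $m$ further real times. These times are arbitrary, and they may be random if they are independent of the process. For a class ${\cal C}$, let
$${\cal R}_{n,m}({\cal C})=\inf\ \sup_{\cal C}\big(E|\check\phi-\phi(\lambda)|^2\big)^{1/2},$$
where the infimum is over all $(n,m)$-designs and all estimators $\check\phi$. Put $\beta=q/(2q+1)$ and
$$\delta_0=n^{-\frac{pq}{p+q+2pq}},\qquad\delta_1=(n^{2p-1}m)^{-\frac\beta{2p}},\qquad\delta_2=(n^pm)^{-\frac q{p+2q+2pq}},$$
with $\delta_1=\delta_2=\infty$ if $m=0$. Finally, let
$$\delta_{\cal G}=\min(\delta_0,\delta_1),\qquad\delta_{\cal P}=\min\{\delta_0,\max(\delta_1,\delta_2)\}.$$

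{\sc Theorem 4.} {\em For every $\epsilon>0$ there is a constant $c$ such that, for all large $n$ and all $0\le m\le n$,
$$c^{-1}\delta_{\cal G}\le{\cal R}_{n,m}({\cal G})\le c\,\delta_{\cal G},\qquad c^{-1}\delta_{\cal P}\le{\cal R}_{n,m}({\cal P})\le c\,n^\epsilon\delta_{\cal P}.$$
Moreover, for ${\cal C}\in\{{\cal G},{\cal P}\}$, every $(n,m)$-design and every estimator, some process in ${\cal C}$ satisfies $P(|\check\phi-\phi(\lambda)|\ge\delta_{\cal C}/c)\ge\frac14$.}

\medskip
For $m=\lfloor n^\gamma\rfloor$, the exponents of $1/\delta_0$, $1/\delta_1$ and $1/\delta_2$ are
$$s_0=\frac{pq}{p+q+2pq},\qquad s_1=\frac{q(2p-1+\gamma)}{2p(2q+1)},\qquad s_2=\frac{q(p+\gamma)}{p+2q+2pq}.$$

{\sc Theorem 5.} {\em Let $0\le\gamma\le1$, $m=\lfloor n^\gamma\rfloor$ and
$$s^*(\gamma)=\max\{s_0,\min(s_1,s_2)\}.$$
If $0<s<s^*(\gamma)$, one can choose $\rho_n$, $b_n$ and the correction (possibly zero) so that, under Assumptions 1--4,
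$$n^s(\vecop\widetilde\phi-\vecop\phi)\stackrel D\to N_{2J}(0,\Sigma).$$
If $s>s^*(\gamma)$, no sequence of $(n,m)$-designs and estimators makes $n^s(\check\phi-\phi(\lambda))$ bounded in probability uniformly over ${\cal P}$. For Gaussian processes and the class ${\cal G}$, both statements hold with $\max(s_0,s_1)$ in place of $s^*(\gamma)$.}

\medskip
The exponent $s_0$ is that of Theorem~7 of SS. It can be exceeded if and only if $\gamma>\max(s_0,1-2s_0)$, so off-grid samples are necessary for any gain in the exponent. For Gaussian processes the threshold is $1-2s_0$. Since $s_1$ and $s_2$ are linear in $\gamma$, and $s_2>s_1=\beta$ at $\gamma=1$, the two classes have different exponents for some $\gamma$ exactly when $s_0>\frac13$. This is the condition $pq>p+q$.

The grid alone gives the exponent $s_0$, and $n^\gamma$ Poisson samples alone give $\gamma\beta$. Both $s_1$ and $s_2$ exceed $\gamma\beta$ when $\gamma<1$. Hence $s^*(\gamma)$ is strictly larger than both earlier exponents for all $\gamma$ strictly between the threshold and 1.

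The factor $n^\epsilon$ in Theorem~4 leaves the exact order of ${\cal R}_{n,m}({\cal P})$ open, though not its exponent. The optimal tuning uses $p$ and $q$, as it does in SS. Sampling times chosen in response to the data are not covered by the lower bounds.

\section{Illustration}
The simulation in SS uses $p=q=2$. In that case $s_0=\frac13$ and $s^*(\gamma)=\max\{\frac13,\frac{3+\gamma}{10}\}$. With $n^{3/4}$ off-grid samples the exponent rises to $\frac38$, whereas the same number of Poisson samples alone gives $\frac3{10}$.

For $p=q=4$, all three pieces occur:
$$s^*(\gamma)=\begin{cases}2/5,&0\le\gamma\le2/5,\\(4+\gamma)/11,&2/5\le\gamma\le5/7,\\(7+\gamma)/18,&5/7\le\gamma\le1.\end{cases}$$
For Gaussian processes the last formula applies from $\gamma=\frac15$ onwards. These comparisons are asymptotic; we make no claim about small samples.

\section*{Appendix}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
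We write $\|\cdot\|_d$ for the $L^d$ norm of a random variable and ${\cal F}f(x)=\int f(t)e^{-ixt}dt$. The measure $\mu$ puts mass $1/\rho$ at each point $j/\rho$, $j\in\mathbb Z$. Constants may depend on $\epsilon$ and on the auxiliary integers $d$, $j$ and $N$.

\medskip{\sc Proof of Theorem 1.} The functions $C_{ab}$ and $\phi_{ab}$ are continuous and have even, integrable majorants that decrease on $[0,\infty)$. The Poisson summation formula therefore gives
\begin{equation}\label{poisson}
\phi_{ab}(\omega)+A_{ab}(\omega)=\frac1{2\pi}\int C_{ab}(t)e^{-i\omega t}\mu(dt).
\end{equation}
The mean $E\widehat\phi$ is this integral at $\omega=\lambda$, with the extra factor $(1-|t|/T)_+K(t/M)$. That factor differs from 1 by at most
$$c|t/M|^q+\min(1,|t|/T)\le c(1+|t|)^q(M^{-q}+T^{-1}).$$
Since $\rho\ge1$, Assumption~1 gives $\int(1+|t|)^q|C_{ab}|\,d\mu\le c$. This proves the first bound.

The variance is at most $cT^{-2}$ times the $\mu^4$-integral over $(0,T]^4$ of
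\begin{align*}
\Big|K\Big(\frac{t-s}M\Big)\Big|\Big\{&|C_{aa}(t-t')C_{bb}(s-s')|+|C_{ab}(t-s')C_{ba}(s-t')|\\
&+|\cum(X_a(t),X_b(s),X_a(t'),X_b(s'))|\Big\}.
\end{align*}
Integrating over $(t',s')$, then $t$, then $s$ gives the factors $c$, $cM$ and $T$. This proves the second bound. The third follows from Assumption~2, because $|\omega+2\pi l\rho|\ge|l|\rho$ whenever $|\omega|\le2\rho$. \hfill$\Box$

\medskip{\sc Proof of Theorem 2.} Put $\alpha=\rho^{-p}$, so that $(M/T)m_1=\alpha v$ and $(M/T)m_2=\alpha$. If the correction is set to zero, then $m\le4M\rho$ and $|A|^2\le c\alpha^2\le c\alpha v/m$. We exclude this case from now on.

Define $R_a(t)$ like $R_a^\circ(t)$, but with the sum over all $j\in\mathbb Z$. The off-grid times lie in $[T/8,7T/8]$. On this interval, the rapid decay of $\zeta$ gives
\begin{equation}\label{trunc}
\|R_a(t)-R_a^\circ(t)\|_d\le cn^{-N}\quad\mbox{for all }d,N.
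\end{equation}
Let
\begin{align*}
Y_1(u)&=(2\pi M)^{-1/2}\int w_1(t/M)e^{-i\lambda t}R_a(u+t)\,dt,\\
Y_2(u)&=(2\pi M)^{-1/2}\int w_2(t/M)e^{i\lambda t}R_b(u+t)\,dt.
\end{align*}
Write $Y_i=Y_i(U)$ and $\bar A=E(Y_1Y_2\mid{\bf X})$. Lemma~1 below gives $E|\bar A-A|^2\le c{\cal E}$ and $\|Y_i\|_2\le c\sqrt\alpha$. It remains to compare each correction with $\bar A$.

(a) Fix $0\le l\le\ell$, and consider the event
$${\cal B}_l=\big\{|Y_1^{(k_l)}-Y_1|\le\tau_l,\ \ |Y_2^{(k_l)}-Y_2|\le\tau_l,\ \ |Y_1|\le\tau_0\big\}.$$
We have $M\le k_l\le n$, $k_0\le2M$ and $v\ge M\alpha$. By Lemma~3, each of the three variables has $L^d$ norm at most $cn^{1/d-\epsilon/3}$ times its bound in ${\cal B}_l$. Markov's inequality, with large $d$, gives $P({\cal B}_l^c)\le cn^{-N}$ for every $N$.

If $|y'-y|\le\tau_l$, then
$$|H_l(y')-y|\le3\min(|y|,\tau_l).$$
Indeed, if $|y'|>2\tau_l$, then $|y|>\tau_l$ and the error is at most $\tau_l$. Otherwise the error is $|y|\le3\tau_l$. On ${\cal B}_l$ we therefore have
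$$|P_l-Y_1Y_2|\le12\tau_l(|Y_1|+|Y_2|),\qquad|Y_1Y_2|\le\tau_0|Y_2|.$$
The $L^4$ norms of $P_l$ and $Y_1Y_2$ are at most $cM\le cn$, while $\tau_l^2\alpha\ge n^{-1-p}$. By the Cauchy--Schwarz inequality the contribution of ${\cal B}_l^c$ can be absorbed, and
\begin{equation}\label{level}
E|P_l-Y_1Y_2|^2\le c\tau_l^2\alpha,\qquad E|Y_1Y_2|^2\le c\tau_0^2\alpha.
\end{equation}
Hence $E|P_l-P_{l-1}|^2\le c\tau_l^2\alpha$ for all $l$, including $l=0$.

Given ${\bf X}$, the blocks are independent, and telescoping gives $E(\widehat A^{\rm ML}\mid{\bf X})=E(P_\ell\mid{\bf X})$. By (\ref{level}) and Jensen's inequality,
$$E|\widehat A^{\rm ML}-\bar A|^2\le\sum_{l=0}^\ell\frac{E|P_l-P_{l-1}|^2}{2^{\ell-l}}+E|P_\ell-Y_1Y_2|^2\le c(\ell+2)\frac{n^{2\epsilon/3}\alpha(1+v)}{k_\ell}.$$
The choice of $\ell$ gives $2(\ell+2)k_\ell>m$ and $\ell\le\log_2n$. The last bound is thus at most $cn^\epsilon\alpha(1+v)/m$, as required.

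(b) By (\ref{trunc}), replacing $R^\circ$ by $R$ changes $\widehat A^{\rm S}$ by $O(n^{-N})$ in $L^2$, so we make this replacement. Given ${\bf X}$ and $U$, the two factors computed from a block are then independent, with means $Y_1$ and $Y_2$. Thus $E(\widehat A^{\rm S}\mid{\bf X})=\bar A$.

We claim that each factor has $L^4$ norm at most $c\sqrt\alpha$. Note that $v/k\le\alpha$. If $\rho^p\le M^{1-\epsilon}$, the claim follows from Lemma~3 with $d\ge2/\epsilon$, since then $k^{2/d-1}\le M^{2/d-1}\le\alpha$. If ${\bf X}$ is Gaussian, then $Y_i(u)$ and $R_a(t)$ are Gaussian, so Lemma~1 also bounds their $L^4$ norms. In that case $\|Y_i\|_4\le c\sqrt\alpha$, and (\ref{ros}) below gives $\|Y_i^{(k)}-Y_i\|_4\le c\sqrt{v/k}$. This proves the claim.

Each product therefore has second moment at most $c\alpha^2$. There are at least $m/(4k)$ conditionally independent blocks, so
$$E|\widehat A^{\rm S}-\bar A|^2\le c\alpha^2k/m\le c\alpha v/m.\eqno\Box$$

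{\sc Lemma 1.} {\em Uniformly in $t$ and $u$, we have $ER_a(t)^2\le c\rho^{1-p}$ and $E|Y_i(u)|^2\le c\alpha$. Further, $E|\bar A-A|^2\le c{\cal E}$.}

\medskip{\sc Proof of Lemma 1.} Write $X_a(t)=\int e^{i\omega t}dZ_a(\omega)$. Poisson summation applied to $\sum_j\zeta(\rho t-j)e^{i\omega j/\rho}$ gives
$$R_a(t)=\int\sum_lG_l(\omega)e^{i(\omega-2\pi l\rho)t}dZ_a(\omega),\qquad G_l(\omega)=1_{\{l=0\}}-G(\omega/\rho-2\pi l).$$
Put
\begin{align*}
\psi_{ab}(\omega)&=\sum_lG_l(\omega+2\pi l\rho)^2\phi_{ab}(\omega+2\pi l\rho)\\
&=\{1-G(\omega/\rho)\}^2\phi_{ab}(\omega)+G(\omega/\rho)^2A_{ab}(\omega).
\end{align*}
By Assumption~2, $\sup|\psi_{ab}|\le c\alpha$ and $\int|\psi_{ab}|\le c\rho^{1-p}$. For each $\omega$, at most two of the $G_l(\omega)$ are non-zero. Hence, for bounded compactly supported $f$,
$$ER_a(t)^2\le2\int\psi_{aa},\qquad E\Big|\int fR_a\Big|^2\le2\int|{\cal F}f(-\omega)|^2\psi_{aa}(\omega)\,d\omega\le c\alpha\int|f|^2.$$
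This proves the first two statements.

{\it The mean of $\bar A$.} The length of the range of $U$ is a multiple of $1/\rho$. Averaging over $U$ therefore removes the cross terms in $l$, and
$$E[R_a(U+t)R_b(U+s)]=\int e^{i\omega(t-s)}\psi_{ab}(\omega)\,d\omega.$$
Let $L(x)=\int w_1(x+y)w_2(y)\,dy$. It is smooth, compactly supported and equal to 1 near 0, that is, a flat-top window in the sense of Politis and Romano (1995). We obtain
$$E\bar A=\frac M{2\pi}\int{\cal F}L(M(\lambda-\omega))\psi_{ab}(\omega)\,d\omega.$$
The functions $\psi_{ab}$ and $A_{ab}$ are bounded by $c$ and agree when $|\omega-\lambda|\le1$. Replacing the former by the latter thus costs at most $c\int_{|x|\ge M}|{\cal F}L|\le cM^{-q}$. By (\ref{poisson}), the resulting integral is
$$\frac1{2\pi}\int L(t/M)C_{ab}(t)e^{-i\lambda t}\{\mu(dt)-dt\}.$$
Since $|1-L(x)|\le c|x|^q$, this differs from $A$ by at most $cM^{-q}$.

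{\it Cumulants of $R$.} We can write $R_a(t)=\int X_a(t+s)\nu_t(ds)$ for a discrete signed measure $\nu_t$. As $\rho\ge1$ and $\zeta$ decays rapidly, $|\nu_t|([z,z+1))\le c(1+|z|)^{-2}$ for all integers $z$. By Assumptions 1 and 3, the suprema of the $j$th order cumulant functions of ${\bf X}$ over the cubes $z+[-2,2]^{j-1}$ are summable over $z\in\mathbb Z^{j-1}$. Multilinearity now gives, for $j\ge2$,
\begin{equation}\label{cumR}
|\cum(R_{a_1}(t_1),\ldots,R_{a_j}(t_j))|\le\Gamma_j(\lfloor t_1\rfloor-\lfloor t_j\rfloor,\ldots,\lfloor t_{j-1}\rfloor-\lfloor t_j\rfloor),
\end{equation}
with $\sum_{z\in\mathbb Z^{j-1}}\Gamma_j(z)\le c$.

{\it The variance of $\bar A$.} The covariance of $Y_1(u)Y_2(u)$ and $Y_1(u')Y_2(u')$ is the sum of a fourth order cumulant and two products, each of two covariances between some $Y_i(u)$ and some $Y_{i'}(u')$. Each such covariance is at most $c\alpha$ in modulus. By (\ref{cumR}), the integral of its modulus over $u'$ is at most $cM^{-1}(2M)^2\le cM$.

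The cumulant is at most $cM^{-2}$ times the integral of (\ref{cumR}), with $j=4$, over $t_1,t_2\in u+[-M,M]$ and $t_3,t_4\in u'+[-M,M]$. Integrating over $u'$ first, then over $(t_2,t_3,t_4)$ and then over $t_1$ gives at most $cM^{-2}\cdot2M\cdot c\cdot2M\le c$. The range of $U$ has length at least $T/3$, so $E|\bar A-E\bar A|^2\le c(\alpha M+1)/T$. \hfill$\Box$

\medskip
The next lemma lets a small first moment control the higher moments, although the available bounds on the cumulants are not small. The use of high order cumulants alone is in the spirit of Janson (1988).

\medskip{\sc Lemma 2.} {\em Let $d\ge2$ be an integer and $M\ge1$. If the $j$th cumulant of a real random variable $W$ is at most $c'M$ in modulus for $d<j\le2d$, then
$$\|W\|_d\le c(\|W\|_1+M^{1/d}),$$
where $c$ depends only on $d$ and $c'$.}

\medskip{\sc Proof of Lemma 2.} We may suppose that $x=\|W\|_d\ge M^{1/d}\ge1$. For $j\le d$, the expression of cumulants in terms of moments bounds the $j$th cumulant by $cx^j$. For $d<j\le2d$ the same bound holds, because $M\le x^j$. The expression of moments in terms of cumulants then gives $\|W\|_{2d}\le cx$. With $\theta=1/(2d-1)$, H\"older's inequality gives $x\le\|W\|_1^\theta(cx)^{1-\theta}$. Hence $x\le c\|W\|_1$. \hfill$\Box$

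\medskip{\sc Lemma 3.} {\em For even $d\ge4$, $M\le k\le n$ and $i=1,2$,
$$\|Y_i\|_d\le c(\sqrt\alpha+M^{1/d-1/2}),\qquad\|Y_i^{(k)}-Y_i\|_d\le ck^{-1/2}(\sqrt v+k^{1/d}).$$}

{\sc Proof of Lemma 3.} We treat $i=1$; the other case is identical. By (\ref{cumR}), all cumulants of the real and imaginary parts of $\sqrt M\,Y_1(u)$ are at most $cM$. Lemmas~1 and~2 give the first bound, uniformly in $u$.

Next let $Q(u)=\int_{u-M}^{u+M}R_a(t)^2dt$. For $j\ge2$, its $j$th cumulant is the integral of $\cum(R_a(t_1)^2,\ldots,R_a(t_j)^2)$. Form the table with rows $(R_a(t_1),R_a(t_1)),\ldots,(R_a(t_j),R_a(t_j))$. By the formula of Leonov and Shiryaev (1959), the integrand is a sum over the indecomposable partitions of this table. Each term is the product of the joint cumulants of the parts. Terms with a part of size one vanish.

By indecomposability, the parts can be ordered so that the first meets row~1 and each later part shares a row with an earlier one. Apply (\ref{cumR}) to every part. Taking the parts in reverse order, sum over the integer parts of the times of those rows, other than row~1, that the current part is the first to meet. At least one argument of that part stays fixed, so each summation contributes at most $c$. Row~1 contributes at most $2M+2$. All these cumulants of $Q(u)$ are therefore at most $cM$. Since $EQ(u)\le cv$ by Lemma~1, Lemma~2 gives
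$$\|Q(U)\|_{d/2}\le c(v+M^{2/d}).$$

By (\ref{trunc}) we may replace $R^\circ$ by $R$. Given ${\bf X}$ and $U$, the variable $Y_1^{(k)}$ is then an average of $k$ independent copies of
$$\xi=\sqrt{2M/\pi}\,w_1(V_1/M)e^{-i\lambda V_1}R_a(U+V_1),$$
whose conditional mean is $Y_1$. The inequality of Rosenthal (1970), applied conditionally, gives
\begin{equation}\label{ros}
\|Y_1^{(k)}-Y_1\|_d\le c\Big\{k^{-1/2}\big\|E(|\xi|^2\mid{\bf X},U)\big\|_{d/2}^{1/2}+k^{1/d-1}\|\xi\|_d\Big\}.
\end{equation}
Here $E(|\xi|^2\mid{\bf X},U)\le cQ(U)$ and $\|\xi\|_d\le c\sqrt M$. As $M\le k$, the second bound follows. \hfill$\Box$

\medskip{\sc Proof of Theorem 3.} Assumption~5 implies (\ref{range}) for large $n$. For each of the $J$ entries,
$$\widetilde\phi-\phi=(\widehat\phi-E\widehat\phi)+(E\widehat\phi-\phi-A)-(\widehat A-A).$$
Assumption~5 gives $\sqrt{T/M}(M^{-q}+T^{-1})\to0$ and $(T/M){\cal E}\to0$. By Theorems~1 and~2, the last two terms, multiplied by $\sqrt{nb_n}=\sqrt{T/M}$, tend to zero in $L^2$. The result follows from (\ref{SS}). \hfill$\Box$

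\medskip{\sc Proof of Theorem 4.} For $n^{-\beta}\le\delta\le1$, put
$$M_\delta=\delta^{-1/q},\qquad T_\delta=\delta^{-1/\beta},\qquad\rho_\delta=n/T_\delta\ge1.$$
Then $M_\delta/T_\delta=\delta^2$. Direct calculation shows that
\begin{equation}\label{equiv}
\delta\le\delta_0\Leftrightarrow\delta\le\rho_\delta^{-p},\qquad
\delta\le\delta_1\Leftrightarrow m\le n\rho_\delta^{-2p},\qquad
\delta\le\delta_2\Leftrightarrow m\le\delta^{-2}\rho_\delta^{-p},
\end{equation}
and likewise with the inequalities reversed. From now on $\delta$ is $\delta_{\cal G}$ or $\delta_{\cal P}$, according to the class. Both lie in $[n^{-\beta},\delta_0]$.

{\it Upper bounds.} Take $\rho=(1+|\lambda|)\rho_\delta$ and $M=M_\delta$, so that (\ref{range}) holds for large $n$. If $\delta=\delta_0$, then $|A|\le c\delta$, and Theorem~1 shows that $\widehat\phi$ has root mean squared error at most $c\delta$. Otherwise, (\ref{equiv}) gives $m_1\le m$ for the class ${\cal G}$, and $\max(m_1,m_2)\le m$ for the class ${\cal P}$. Use Theorem~1 together with Theorem~2(b) or Theorem~2(a), respectively.

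{\it Lower bounds.} We use Le Cam's two-point method (Tsybakov, 2009, Chapter~2). If two laws of the data have Kullback--Leibler divergence ${\rm KL}\le\frac12$, then, under one of them, any estimator errs by at least half the distance between the two parameter values with probability at least $\frac14$. The pairs below do not depend on the off-grid times, so we may condition on these times. We may also suppose that $\lambda\ge0$ and that all sampling times are distinct.

Let $\rho$ be the grid rate of the design, and write $M=M_\delta$ and $\varrho=\rho_\delta$. By (\ref{equiv}), $\delta\le\varrho^{-p}$, and $m\le n\varrho^{-2p}$ or $m\le\delta^{-2}\varrho^{-p}$. The first alternative always holds for ${\cal G}$. Either alternative implies $m\le T_\delta$. It suffices to treat three cases:
\begin{itemize}
\item[(I)] $\rho\ge\varrho$;
\item[(II)] $\rho<\varrho$ and $m\le n\varrho^{-2p}$;
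\item[(III)] $\rho<\varrho$ and $m\le\delta^{-2}\varrho^{-p}$, for the class ${\cal P}$ only.
\end{itemize}
Fix an even $C^\infty$ function $\chi$ supported in $[-1,1]$, with $0\le\chi\le1=\chi(0)$. Choose $\kappa\ge2$ such that $|{\cal F}\chi(x/2)|\le{\cal F}\chi(0)/2$ for $|x|\ge\kappa$. In cases (II) and (III), let $\Omega$ be a multiple of $2\pi\rho$ in $[\kappa\varrho,(\kappa+2\pi)\varrho]$. Then $e^{i\Omega t}=1$ at all grid times $t$.

{\it Cases (I) and (II).} Let $\phi_0(\omega)=c_0(1+\omega^2)^{-p/2}$. All its derivatives are integrable, so its covariance function decays faster than any power. Fix $c_0>0$ so small that $2\phi_0$ is the spectrum of a member of ${\cal G}$. Put
$$D(\omega)=c_1\delta\chi(M(\omega-\lambda)),\qquad
\Delta(\omega)=\begin{cases}D(\omega)&\mbox{in case (I)},\\D(\omega)-D(\omega-\Omega)&\mbox{in case (II)},\end{cases}$$
and $\phi_1(\omega)=\phi_0(\omega)+\Delta(\omega)+\Delta(-\omega)$. Then $\phi_1(\lambda)-\phi_0(\lambda)\ge c_1\delta$.

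The function $\Delta$ is supported in $\{|\omega|\le c\varrho\}$, and $\delta\le\varrho^{-p}$. Thus $|\phi_1-\phi_0|\le\phi_0/2$ for small $c_1$. The two covariance functions differ by at most $4c_1\delta M^{-1}|{\cal F}\chi(t/M)|$. This adds at most $cc_1\delta M^q=cc_1$ to the integral in Assumption~1. For small $c_1$, the Gaussian processes with spectra $\phi_0$ and $\phi_1$ therefore both belong to ${\cal G}$.

Let $S_0$ and $S_1$ be the covariance matrices of the data. The eigenvalues $x_i$ of $S_0^{-1/2}(S_1-S_0)S_0^{-1/2}$ lie in $[-\frac12,\frac12]$, so
$${\rm KL}=\tfrac12\sum\{x_i-\log(1+x_i)\}\le\tfrac12\sum x_i^2.$$
Let ${\cal H}\subset L^2(\phi_0\,d\omega)$ be the span of the functions $\omega\mapsto e^{it\omega}$, where $t$ ranges over the sampling times. Let $(f_i)$ be an orthonormal basis of ${\cal H}$. The contributions of $\Delta(\omega)$ and $\Delta(-\omega)$ to $S_1-S_0$ are complex conjugates, and $S_0$ is real. The triangle inequality for the Frobenius norm gives
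\begin{equation}\label{KL}
{\rm KL}\le2\sum_{i,j}\Big|\int f_i\bar f_j\Delta\Big|^2.
\end{equation}

In case (I), Bessel's inequality in $j$ and Lemma~4(i) below give
$${\rm KL}\le2\int\sum_i|f_i|^2\frac{D^2}{\phi_0}\le cc_1^2\frac{\delta^2}M\Big(\frac n\rho+m+1\Big)\le cc_1^2\frac{\delta^2T_\delta}M=cc_1^2.$$

In case (II), write $\nabla f(\omega)=f(\omega+\Omega)-f(\omega)$. Then
$$\int f_i\bar f_j\Delta=-\int D(\omega)\Big\{\nabla f_i(\omega)\overline{f_j(\omega+\Omega)}+f_i(\omega)\overline{\nabla f_j(\omega)}\Big\}d\omega.$$
Apply Bessel's inequality in $j$ to the first term and in $i$ to the second. With (\ref{KL}) and Lemma~4(ii), this gives
\begin{align*}
{\rm KL}&\le4\int D(\omega)^2\sum_i|\nabla f_i(\omega)|^2\Big\{\frac1{\phi_0(\omega+\Omega)}+\frac1{\phi_0(\omega)}\Big\}d\omega\\
&\le cc_1^2\frac{\delta^2}M\,m\varrho^{2p-1}=cc_1^2\frac{m\varrho^{2p}}n\le cc_1^2.
\end{align*}
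In both cases ${\rm KL}\le\frac12$ for small $c_1$.

{\it Case (III).} Let $(\sigma_i)$ be a Poisson process on $\mathbb R$ of intensity $\alpha=\varrho^{-p}\le1$. Attach independent marks $\theta_i$, uniform on $[0,2\pi)$, and $z_i\in\{0,1\}$, with $P(z_i=1)=x$. With $h(t)=c_2\chi(2t)$, put
$$X(t)=\sum_ih(t-\sigma_i)\cos\{(\lambda+z_i\Omega)t+\theta_i\}.$$
The uniform phases make this process centred and strictly stationary. By Campbell's formula, its $j$th order cumulant function is at most $c_2^j$ in modulus, and vanishes unless all lags lie in $[-1,1]$. With $F=|{\cal F}h|^2$, its spectrum is
$$\phi^{(x)}(\omega)=\frac\alpha{8\pi}\sum_\pm\big\{(1-x)F(\omega\pm\lambda)+xF(\omega\pm(\lambda+\Omega))\big\}.$$
We have $F(\omega-y)\le cc_2^2(1+|y|)^p(1+|\omega|)^{-p}$ and $\alpha\Omega^p\le c$. Hence the process belongs to ${\cal P}$ for every $x$, provided that $c_2$ is a small constant.

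Compare $x=\frac12$ with $x=\frac12+y$, where $y=\delta/(4\alpha)\le\frac14$. The choice of $\kappa$ gives $F(\Omega)+F(2\lambda+\Omega)\le F(0)/2$. The two values of the spectrum at $\lambda$ thus differ by at least $F(0)\delta/(64\pi)$.

The values of $X$ on the grid do not depend on the $z_i$. The data are therefore a function of all the pairs $(\sigma_i,\theta_i)$, whose law does not depend on $x$, and of those $z_i$ for which $\sigma_i$ is within $\frac12$ of an off-grid time. The expected number of such indices is at most $m\alpha$, and each contributes at most $4y^2$ to the divergence. Hence
$${\rm KL}\le4m\alpha y^2=\tfrac14m\delta^2\varrho^p\le\tfrac14.\eqno\Box$$

{\sc Lemma 4.} {\em In the notation of the preceding proof, let $|\omega-\lambda|\le1$. Then

(i) $\sum_i|f_i(\omega)|^2\le c(n/\rho+m+1)$;

(ii) in case (II), $\sum_i|\nabla f_i(\omega)|^2\le cm\varrho^{p-1}$.}

\medskip{\sc Proof of Lemma 4.} Let $\|\cdot\|$ be the norm of ${\cal H}$. The two sums are the suprema of $|f(\omega)|^2$ and $|\nabla f(\omega)|^2$ over $f\in{\cal H}$ with $\|f\|=1$. In particular, they do not depend on the basis. Both parts use the translation argument for shift invariant spaces of Borwein and Erd\'elyi (2006).

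(i) Let $\Lambda=\sum_i|f_i|^2$ and $I=[\lambda-1,\lambda+1]$. Translations by at most 2 map ${\cal H}$ to itself with norm at most $c$. So $\Lambda(\omega)\le c\Lambda(\omega')$ for $\omega,\omega'\in I$, and hence $\Lambda(\omega)\le c\int_I\Lambda\phi_0$.

Choose the basis so that its first $n$ members span the exponentials of the grid times. The other members contribute at most $m$ to the last integral. For $f$ in that span and $\omega\in I$, the Fourier transform of $f(\cdot){\cal F}\chi(\cdot-\omega)$ is supported in an interval of length $n/\rho+2$. Fourier inversion, the Cauchy--Schwarz inequality and Plancherel's theorem give
$$|f(\omega)|^2\le c(n/\rho+2)\int|f(\omega'){\cal F}\chi(\omega'-\omega)|^2d\omega'\le c(n/\rho+2)\|f\|^2.$$
Thus $\sum_{i\le n}|f_i|^2\le c(n/\rho+2)$ on $I$, which proves (i).

(ii) The operator $\nabla$ annihilates the exponentials of the grid times and multiplies the others by constants. Hence $\nabla{\cal H}$ is a translation invariant space of dimension at most $m$.

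Take a basis of $\nabla{\cal H}$ that is orthonormal in $L^2[-\varrho,\varrho]$. The sum of the squared moduli of its members has integral at most $m$, so it is at most $m/(2\varrho)$ at some point $x_0\in[-\varrho,\varrho]$. Therefore $|g(x_0)|^2\le\frac m{2\varrho}\int_{-\varrho}^\varrho|g|^2$ for every $g\in\nabla{\cal H}$. Applying this to a translate of $\nabla f$, we get
$$|\nabla f(\omega)|^2\le\frac m{2\varrho}\int_{\omega-2\varrho}^{\omega+2\varrho}|\nabla f|^2\le cm\varrho^{p-1}\|f\|^2.$$
The last step holds because $\phi_0\ge\varrho^{-p}/c$ on the range of integration and on its translate by $\Omega$. \hfill$\Box$

\medskip{\sc Proof of Theorem 5.} The negative statements follow from the last part of Theorem~4.

For the positive statement, choose $s<s'<s^*(\gamma)\le\beta$ and put $\delta=n^{-s'}$. Take $M=M_\delta$ and $T=Mn^{2s}$; these determine $\rho_n$ and $b_n$. Then $\sqrt{nb_n}=n^s$, $\rho\ge\rho_\delta\to\infty$ and $\sqrt{nb_n}M^{-q}=n^{s-s'}\to0$. So Assumption~5 holds.

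If $s^*(\gamma)=s_0$, then (\ref{equiv}) gives $\rho^{-p}\le\delta$, so (\ref{old}) holds. Theorem~1 and (\ref{SS}) give the result with $\widehat A=0$.

Otherwise $s'<\min(s_1,s_2)$. By (\ref{equiv}), both $n\rho_\delta^{-2p}$ and $\delta^{-2}\rho_\delta^{-p}$ are then powers of $n$ with exponents smaller than $\gamma$. They bound $m_1$ and $m_2$, respectively, so Theorem~3(a) applies with small $\epsilon$. For Gaussian processes, the same argument with Theorem~3(b) needs only $s'<s_1$. \hfill$\Box$

\section*{References}
\begin{description}
\item {\sc Agbeyegbe, T.~D.} (2026). Band-edge aliasing and Whittle estimation. arXiv:2612.06698.
\item {\sc Borwein, P.} and {\sc Erd\'elyi, T.} (2006). Nikolskii-type inequalities for shift invariant function spaces. {\it Proc. Amer. Math. Soc.} 134, 3243--3246.
\item {\sc Donoho, D.~L.} and {\sc Johnstone, I.~M.} (1994). Ideal spatial adaptation by wavelet shrinkage. {\it Biometrika} 81, 425--455.
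\item {\sc Geoga, C.~J.} and {\sc Beckman, P.~G.} (2025). Fast nonparametric spectral density estimation from irregularly sampled data. arXiv:2503.00492.
\item {\sc Giles, M.~B.} (2008). Multilevel Monte Carlo path simulation. {\it Oper. Res.} 56, 607--617.
\item {\sc Heinrich, S.} (2001). Multilevel Monte Carlo methods. In {\it Large-Scale Scientific Computing}, Lecture Notes in Comput. Sci. 2179, 58--67. Berlin: Springer.
\item {\sc Janson, S.} (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. {\it Ann. Probab.} 16, 305--312.
\item {\sc Kartsioukas, R., Stoev, S.} and {\sc Hsing, T.} (2023). Spectral density estimation of function-valued spatial processes. arXiv:2302.02247.
\item {\sc Leonov, V.~P.} and {\sc Shiryaev, A.~N.} (1959). On a method of calculation of semi-invariants. {\it Theory Probab. Appl.} 4, 319--329.
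\item {\sc Lii, K.-S.} and {\sc Masry, E.} (1994). Spectral estimation of continuous-time stationary processes from random sampling. {\it Stochastic Process. Appl.} 52, 39--64.
\item {\sc Masry, E.} (1978). Poisson sampling and spectral estimation of continuous-time processes. {\it IEEE Trans. Inform. Theory} 24, 173--183.
\item {\sc Politis, D.~N.} and {\sc Romano, J.~P.} (1995). Bias-corrected nonparametric spectral estimation. {\it J. Time Ser. Anal.} 16, 67--103.
\item {\sc Rosenthal, H.~P.} (1970). On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. {\it Israel J. Math.} 8, 273--303.
\item {\sc Srivastava, R.} and {\sc Sengupta, D.} (2010a). Consistent estimation of non-bandlimited spectral density from uniformly spaced samples. {\it IEEE Trans. Inform. Theory} 56; arXiv:0906.5045.
\item {\sc Srivastava, R.} and {\sc Sengupta, D.} (2010b). Asymptotic distribution of a consistent cross-spectrum estimator based on uniformly spaced samples of a non-bandlimited process. arXiv:1006.1575.
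\item {\sc Tsybakov, A.~B.} (2009). {\it Introduction to Nonparametric Estimation}. New York: Springer.
\item {\sc Vaidyanathan, P.~P.} and {\sc Pal, P.} (2011). Sparse sensing with co-prime samplers and arrays. {\it IEEE Trans. Signal Process.} 59, 573--586.
\end{description}
\end{document}
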